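# Model-free stabilizing policy iteration for every discount factor under additive and multiplicative noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discounted linear quadratic control of discrete-time systems with additive and multiplicative Gaussian noises. The weights and the additive noise covariance are positive definite, and one mean-square stabilizing gain is given. Lai, Xiong and Shu proved that Q-function policy iteration learns the optimal stabilizing policy when the discount factor is close enough to one. Their theorem is extended here to all discount factors in $[0,1)$. Policies are compared by their long-run loss, the time average of the amount by which the discounted cost-to-go exceeds its minimum. With exact expectations, the proposed model-free iteration returns a stabilizing gain at every step. The losses of these gains converge to the infimum over all stabilizing policies, including nonlinear and time-varying ones. Except at finitely many critical discount factors, where the infimum is not attained, the iteration converges quadratically to an optimal stabilizing gain. This gain equals the discounted optimal gain whenever the latter is stabilizing. For noncritical discount factors, a least-squares implementation has excess loss $O(1/N)$ with high probability from one trajectory of length $N$. Neither the system matrices nor the noise covariance are required.

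## I. Introduction

Reinforcement learning (RL) replaces the model in an optimal control design by measured data. For the linear quadratic regulator (LQR), its basic tool is the policy iteration (PI) of Hewer [1], which can be carried out on Q-functions without the system matrices [2].

Lai, Xiong and Shu [3] developed this method for discounted problems with both additive and multiplicative noises. Their Theorem 1, together with the lemma on which it rests, shows convergence to the optimal admissible (mean-square stabilizing) policy. It requires a sufficiently large discount factor, a known additive noise covariance and exact expectations. For multiplicative noise, later work studied sample-based Q-function PI [4], identification from multiple trajectories [5], and stable model-based synthesis with sample complexity guarantees [6]. The construction of an initial stabilizing gain was treated in [7], [8].

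The restriction on the discount factor is substantive, because the discounted optimal gain can destabilize the plant. The stability results of [9], [10] also assume a discount factor above a threshold. The closest work for an arbitrary discount factor is [11], which treats deterministic systems. It gives sufficient matrix inequalities for near-optimal stabilizing gains, and a damped PI. Its Theorem 5 guarantees stabilizing iterates with nonincreasing costs, but not optimality of the limit.

This paper gives a PI with admissible iterates and a global optimality guarantee for every discount factor. Firstly, the criterion is identified. If the discount factor is positive and the discounted optimal gain is not admissible, the cost at time zero has no admissible minimizer. If that gain is strictly destabilizing, approaching the infimum forces a large loss later, with an exponent that is determined exactly. We therefore minimize the long-run average of the loss in cost-to-go. Secondly, an offline PI is shown to reach the infimum of this criterion over all admissible policies. The discount factors at which the infimum is not attained are characterized and shown to be finite in number. Thirdly, an equivalent model-free algorithm is derived. The resulting Theorem 1 contains the convergence theorem of [3] under Assumption 1 below. Finally, for noncritical discount factors, Theorem 2 gives a finite-sample guarantee from a single trajectory.

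Several ingredients come from earlier work. Summed losses in cost-to-go are a standard notion of regret in discounted RL [12]. Up to a telescoping term, our stage cost $G^*$ is the undiscounted cost used in [13] to impose stability through predictive control. Newton's method for stochastic Riccati equations with fixed data and without detectability is analyzed in [14], [15], and Lemma 1 follows that theory. Here the stage cost is itself being learned, and a computable inflation of it restores monotonicity. The estimator combines least-squares PI [16] with self-weighting [17]. The perturbation argument follows the pattern of [18].

*Notation:* Inequalities between symmetric matrices refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean norm or an induced norm. A symmetric matrix $H$ of order $n+m$ has blocks $H_{xx},H_{xu},H_{ux},H_{uu}$. For $L\in\mathbb R^{m\times n}$, put
$$H[L]=\begin{bmatrix}I\\L\end{bmatrix}^{\top}H\begin{bmatrix}I\\L\end{bmatrix}.$$
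The vector $\operatorname{vech}(H)$ lists the upper triangular entries of $H$, and $\operatorname{vecs}(H)$ lists them with the off-diagonal ones doubled. Thus $z^\top Hz=\operatorname{vech}(zz^\top)^\top\operatorname{vecs}(H)$.

## II. Problem description

The plant is
$$x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)d_k+w_k, \tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The variables $x_0\sim N(0,X_0)$, $d_k\sim N(0,1)$ and $w_k\sim N(0,W)$ are mutually independent. Write $z_k=[x_k^\top\ u_k^\top]^\top$. The one step cost is $z_k^\top G_0z_k$, where $G_0=\operatorname{diag}(Q,R)$.

A policy $\pi$ chooses square-integrable inputs $u_k$ as functions of $x_0,\dots,x_k$ and, possibly, of independent randomization. A gain $K$ is identified with the policy $u_k=Kx_k$.

**Definition 1** ([3]). A policy is *admissible* if $\mathrm E(x_kx_k^\top)$ converges to a limit that does not depend on $X_0$. The set of these policies is $U_{\rm ad}$.

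**Assumption 1.** $Q>0$, $R>0$, $W>0$, and an admissible gain $L^{(0)}$ is given.

This assumption is in force in all that follows. On symmetric matrices define
$$\begin{aligned}
\mathcal E(P)&=[A\ B]^\top P[A\ B]+[C\ D]^\top P[C\ D],\qquad \mathcal M_L(P)=\mathcal E(P)[L],\\
\mathcal N_L(X)&=(A+BL)X(A+BL)^\top+(C+DL)X(C+DL)^\top .
\end{aligned}$$
With $\mathcal F_k=\sigma(z_0,\dots,z_k)$, one has
$$\mathrm E(x_{k+1}^\top Px_{k+1}\mid\mathcal F_k)=z_k^\top\mathcal E(P)z_k+\operatorname{tr}(PW). \tag{2}$$
The maps $\mathcal M_L$ and $\mathcal N_L$ are adjoint for the trace inner product and preserve the semidefinite cone. Denote their common spectral radius by $\rho(L)$. Three standard facts will be used.

- **(a)** Each map has a nonzero positive semidefinite eigenvector with eigenvalue $\rho(L)$. This is the Perron–Frobenius theorem for cones [19, Ch. 1].
- **(b)** Let $\mathcal T$ be either map and let $\beta\ge0$. Then $\beta\rho(L)<1$ if and only if $P-\beta\mathcal T(P)>0$ for some $P\ge0$. In that case $(I-\beta\mathcal T)^{-1}=\sum_k(\beta\mathcal T)^k$ preserves the cone.
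- **(c)** If $\Lambda>0$, $X\ge0$ and $\operatorname{tr}\big((K-L)^\top\Lambda(K-L)X\big)=0$, then $KX^{1/2}=LX^{1/2}$. Hence $\mathcal N_K(X)=\mathcal N_L(X)$.

Under a gain $K$, the second moment evolves by $X\mapsto\mathcal N_K(X)+W$. By (b), $K$ is admissible exactly when $\rho(K)<1$. Its limiting second moment is then denoted by $\Sigma_K\ge W$.

**Lemma 1.** Let $\beta\in[0,1]$, $G\ge0$, $G_{uu}>0$ and $\beta\rho(K)<1$. The equation
$$F=G+\beta\mathcal E(F[K]) \tag{3}$$
has a unique symmetric solution, and $F\ge G$. The gain $K^+=-F_{uu}^{-1}F_{ux}$ satisfies $\beta\rho(K^+)<1$. If $0\le G'\le G$ and $F'=G'+\beta\mathcal E(F'[K^+])$, then $F'[K^+]\le F[K]$.

We call $F$ the *kernel* and $K^+$ the *improved gain* of the triple $(K,G,\beta)$.

*Proof.* Equation (3) is equivalent to $F=G+\beta\mathcal E(S)$ with $S=G[K]+\beta\mathcal M_K(S)$. By (b), $S=F[K]$ is unique and positive semidefinite. Completing the square gives, for every $L$,
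$$F[L]=F[K^+]+(L-K^+)^\top F_{uu}(L-K^+). \tag{4}$$
With $\Delta=(K-K^+)^\top F_{uu}(K-K^+)$, it follows that
$$S-\beta\mathcal M_{K^+}(S)=G[K^+]+\Delta. \tag{5}$$
Suppose $\mu=\beta\rho(K^+)\ge1$. By (a), there is a nonzero $X\ge0$ with $\beta\mathcal N_{K^+}(X)=\mu X$. Pairing (5) with $X$ gives
$$(1-\mu)\operatorname{tr}(SX)=\operatorname{tr}(G[K^+]X)+\operatorname{tr}(\Delta X),$$
so $\operatorname{tr}(\Delta X)=0$. By (c), $\beta\mathcal N_K(X)=\mu X$, which contradicts $\beta\rho(K)<1$.

Finally, $(I-\beta\mathcal M_{K^+})(S-F'[K^+])=(G-G')[K^+]+\Delta\ge0$. The last claim follows from (b). ∎

**Lemma 2.** For each $\gamma\in[0,1]$, exactly one $P^*\ge0$ solves the stochastic algebraic Riccati equation
$$P^*=H^*[L^*],\qquad H^*=G_0+\gamma\mathcal E(P^*),\qquad L^*=-(H^*_{uu})^{-1}H^*_{ux}. \tag{6}$$
It satisfies $P^*\ge Q$ and $\gamma\rho(L^*)<1$. If $H^{(i)}$ and $L^{(i+1)}$ are the kernel and improved gain of $(L^{(i)},G_0,\gamma)$, then $H^{(i)}\to H^*$ and $L^{(i)}\to L^*$.

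*Proof.* This is the argument of [1], [3]. By Lemma 1, the matrices $H^{(i)}[L^{(i)}]\ge0$ are well defined and nonincreasing, so they converge. Hence $H^{(i)}$ converges. So does $L^{(i)}$, since $H^{(i)}_{uu}\ge R$. The limits satisfy (6).

Any solution $P^*\ge 0$ has $P^*-\gamma\mathcal M_{L^*}(P^*)=G_0[L^*]\ge Q$. Thus $P^*\ge Q$ and, by (b), $\gamma\rho(L^*)<1$. If $P'\ge0$ is another solution, completing the square gives $P'\le G_0[L^*]+\gamma\mathcal M_{L^*}(P')$. Hence $P'\le P^*$, and equality follows by symmetry. ∎

Now fix $\gamma\in[0,1)$. Along the trajectory of a policy, define
$$V_k=\sum_{j\ge k}\gamma^{j-k}\,\mathrm E(z_j^\top G_0z_j),\qquad V_k^*=\mathrm E(x_k^\top P^*x_k)+\frac{\gamma}{1-\gamma}\operatorname{tr}(P^*W).$$
Here $V_k$ is the cost function $V(x_k)$ of [3], and $V_k^*$ is the cost of continuing from $x_k$ with the discounted optimal gain $L^*$. The *loss at time $k$* is $r_k=V_k-V_k^*$.

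Put $G^*=H^*-\operatorname{diag}(P^*,0)$. By (6),
$$z^\top G^*z=(u-L^*x)^\top H^*_{uu}(u-L^*x). \tag{7}$$
Write $g_k=\mathrm E(z_k^\top G^*z_k)\ge0$.

**Lemma 3.** Every admissible policy satisfies $r_k=\sum_{j\ge0}\gamma^jg_{k+j}$.

*Proof.* Equations (2) and (6) give $\mathrm E(z_k^\top G_0z_k)+\gamma V^*_{k+1}=V_k^*+g_k$. Sum this identity at the times $k+j$ with weights $\gamma^j$. The terminal term vanishes because the second moments are bounded. ∎

If $L^*$ is admissible, it therefore has zero loss at all times. The next lemma describes the other case.

**Lemma 4.** Let $0<\gamma<1$ and $\rho=\rho(L^*)\ge1$.

1. The infimum of $r_0$ over $U_{\rm ad}$ is zero and is not attained.
2. Suppose $\rho>1$ and put $\theta=\log\rho/\log(1/(\gamma\rho))$. There is $c>0$ such that every admissible policy satisfies
$$r_0^{\,\theta}\,\sup_k r_k\ge c. \tag{8}$$
No such bound holds with an exponent larger than $\theta$.

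*Proof.* Let $\pi_T$ use $L^*$ for $k<T$ and $L^{(0)}$ afterwards. This policy is admissible. Put $a_T=1+\mathrm E\|x_T\|^2$. Then $g_k=0$ for $k<T$, and $g_k=O(a_T)$ uniformly in $k\ge T$. Hence
$$r_0=O(\gamma^Ta_T),\qquad \sup_kr_k=O(a_T).$$
The Jordan form of $\mathcal N_{L^*}$ gives $a_T=O(T^\nu\rho^T)$ for some $\nu$. Since $\gamma\rho<1$, $r_0$ tends to zero exponentially in $T$. On the other hand, $r_0=0$ forces $u_k=L^*x_k$ for all $k$, which is not admissible. This proves 1).

Let $\rho>1$. Note that $\gamma^\theta=\rho^{-(1+\theta)}$. The left side of (8) is therefore at most polynomial in $T$ along $\pi_T$. With any larger exponent it tends to zero.

To prove (8), take a nonzero $Y\ge0$ with $\mathcal M_{L^*}(Y)=\rho Y$. Choose $b>0$ with $\mathcal E(Y)_{uu}\le b^2H^*_{uu}$. Put $\omega=\operatorname{tr}(YW)^{1/2}>0$ and $y_k=\mathrm E(x_k^\top Yx_k)^{1/2}$. Split off the term $(B+Dd_k)(u_k-L^*x_k)$ in (1). The triangle inequality gives
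$$y_{k+1}\ge(\rho y_k^2+\omega^2)^{1/2}-b\sqrt{g_k}.$$
Thus $y_1\ge\omega-b\sqrt{g_0}$, and $y_{k+1}\ge\sqrt\rho\,y_k-b\sqrt{g_k}$ for $k\ge1$. By induction,
$$\rho^{-T/2}y_{T+1}\ge\omega-b\sum_{k=0}^T\rho^{-k/2}\sqrt{g_k}.$$
For an admissible policy $y_k$ is bounded, so
$$\sum_{k\ge0}\rho^{-k/2}\sqrt{g_k}\ge\omega/b. \tag{9}$$
We may assume $\mu=\sup_kr_k<\infty$. Define $\tau\ge0$ by $\gamma^\tau=r_0/\mu$. Lemma 3 gives $g_k\le\mu\min(\gamma^{\tau-k},1)$. Splitting (9) at $\tau$ yields
$$\frac\omega b\le(\mu\rho^{-\tau})^{1/2}\left(\frac1{1-\sqrt{\gamma\rho}}+\frac1{1-\rho^{-1/2}}\right).$$
Since $r_0^\theta\mu=(\mu\rho^{-\tau})^{1+\theta}$, inequality (8) follows. ∎

So when $\rho(L^*)>1$, a small initial loss must be paid for by a large later one. This motivates a criterion that weighs all times equally.

**Definition 2.** The *long-run loss* of a policy and its optimal value are
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{k<T}r_k,\qquad J^\dagger=\inf_{\pi\in U_{\rm ad}}J(\pi).$$

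For an admissible gain, Lemma 3 gives
$$(1-\gamma)J(K)=\operatorname{tr}(G^*[K]\Sigma_K). \tag{10}$$

**Definition 3.** The discount factor $\gamma$ is *critical* if $\mathcal N_{L^*}(X)=X$ for some nonzero $X\ge0$.

This is the mean-square counterpart of a closed-loop pole on the unit circle.

**Lemma 5.** Only finitely many $\gamma\in[0,1)$ are critical.

*Proof.* Consider the map $(\gamma,P)\mapsto P-\min_L(G_0+\gamma\mathcal E(P))[L]$. The minimum is a Schur complement, so the map is analytic near each point $(\gamma,P^*(\gamma))$ with $\gamma\in[0,1]$. Its derivative in $P$ there is $I-\gamma\mathcal M_{L^*}$, which is invertible.

The implicit function theorem gives a local analytic branch of positive definite solutions. By uniqueness in Lemma 2, this branch is $P^*(\gamma)$. Thus $\det(I-\mathcal N_{L^*(\gamma)})$ is analytic on $[0,1]$, including the endpoints. It is nonzero at $\gamma=1$ by Lemma 2, so it has finitely many zeros. Every critical $\gamma$ is one of them. ∎

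## III. Model-based RL for an arbitrary discount factor

By (10), minimizing $J$ is an undiscounted problem with stage cost $G^*$. This cost is singular, and it is unknown until the discounted iteration has converged. We replace it by an upper bound that is available at each step.

For a gain $L$ with $\gamma\rho(L)<1$, let $H_L$ and $L^+$ be the kernel and improved gain of $(L,G_0,\gamma)$. Define
$$\begin{aligned}
P_L&=H_L[L],\qquad \delta_L=\operatorname{tr}\big(Q^{-1}(P_L-H_L[L^+])\big),\\
G_L&=(1+2\delta_L)H_L-\operatorname{diag}(P_L,0).
\end{aligned} \tag{11}$$

**Algorithm 1: Offline stabilizing PI**

*Input:* $L^{(0)}$ and $\gamma$. Set $K^{(0)}=L^{(0)}$. For $i=0,1,\dots$:

1. *Discounted evaluation.* Compute the kernel $H^{(i)}$ of $(L^{(i)},G_0,\gamma)$.
2. *Discounted improvement.* Set $L^{(i+1)}=-(H^{(i)}_{uu})^{-1}H^{(i)}_{ux}$, and form $G^{(i)}=G_{L^{(i)}}$ by (11).
3. *Undiscounted evaluation.* Compute the kernel $F^{(i)}$ of $(K^{(i)},G^{(i)},1)$.
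4. *Undiscounted improvement.* Set $K^{(i+1)}=-(F^{(i)}_{uu})^{-1}F^{(i)}_{ux}$.

*Output:* the gains $K^{(i)}$.

**Lemma 6.** If $\gamma\rho(L)<1$, then $\delta_L\ge0$ and
$$G^*+\delta_LH^*\le G_L\le G^*+(3\delta_L+2\delta_L^2)H^*. \tag{12}$$
As $L\to L^*$, one has $\delta_L=O(\|L-L^*\|^2)$ and $\|L^+-L^*\|=O(\delta_L)$.

*Proof.* Since $H^*[L]=P^*+G^*[L]$,
$$(I-\gamma\mathcal M_L)(P_L-P^*)=G^*[L]. \tag{13}$$
Hence $P_L\ge P^*$ and $H_L\ge H^*$. The matrix $\Delta=P_L-H_L[L^+]$ is positive semidefinite by (4), so $\Delta\le\delta_LQ$. Also $H_L[L^+]\le H_L[L^*]$. Therefore
$$(I-\gamma\mathcal M_{L^*})(P_L)\le G_0[L^*]+\delta_LQ\le(1+\delta_L)G_0[L^*].$$
By (b), $P_L\le(1+\delta_L)P^*$, and consequently $H_L\le(1+\delta_L)H^*$. Substitution in (11) gives
$$\begin{aligned}
G_L&\ge(1+2\delta_L)H^*-(1+\delta_L)\operatorname{diag}(P^*,0)=(1+\delta_L)G^*+\delta_LH^*,\\
G_L&\le(1+2\delta_L)(1+\delta_L)H^*-\operatorname{diag}(P^*,0).
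\end{aligned}$$
This proves (12).

Next, $H_L[L^+]\ge H^*[L^+]\ge P^*$, so $\Delta\le P_L-P^*$. The inverse of $I-\gamma\mathcal M_L$ is bounded near $L^*$. Thus (7) and (13) give $\delta_L=O(\|L-L^*\|^2)$. Finally, $L^+$ depends smoothly on $H_L$, and $\|H_L-H^*\|=O(\delta_L)$. ∎

**Lemma 7.** For every $\gamma\in[0,1)$, Algorithm 1 is well defined and all $K^{(i)}$ are admissible. The limits $K^\dagger=\lim K^{(i)}$ and $F^\dagger=\lim F^{(i)}$ exist. With $S^\dagger=F^\dagger[K^\dagger]$,
$$\lim_{i\to\infty}J(K^{(i)})=J^\dagger=\frac{\operatorname{tr}(S^\dagger W)}{1-\gamma}. \tag{14}$$
Moreover, every admissible gain satisfies
$$(1-\gamma)\big(J(K)-J^\dagger\big)=\operatorname{tr}\big((K-K^\dagger)^\top F^\dagger_{uu}(K-K^\dagger)\Sigma_K\big). \tag{15}$$

*Proof.* Steps 1 and 2 are covered by Lemma 2. By (12), $G^{(i)}\ge G^*\ge0$ and $G^{(i)}_{uu}\ge R$. Induction with Lemma 1 at $\beta=1$ shows that steps 3 and 4 are defined and that $\rho(K^{(i)})<1$.

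Write $\delta_i=\delta_{L^{(i)}}$. Lemmas 2 and 6 give $\delta_i\to0$ and $\delta_{i+1}=O(\delta_i^2)$. Hence $3\delta_{i+1}+2\delta_{i+1}^2\le\delta_i$ for large $i$. By (12), $G^{(i)}$ is eventually nonincreasing and tends to $G^*$.

By Lemma 1, the matrices $S^{(i)}=F^{(i)}[K^{(i)}]\ge0$ are then eventually nonincreasing. Let $S^\dagger$ be their limit. Since $F^{(i)}=G^{(i)}+\mathcal E(S^{(i)})$ and $F^{(i)}_{uu}\ge R$, the kernels and gains converge as well. The limits satisfy
$$F^\dagger=G^*+\mathcal E(S^\dagger),\qquad K^\dagger=-(F^\dagger_{uu})^{-1}F^\dagger_{ux},\qquad S^\dagger=F^\dagger[K^\dagger].$$
Completing the square, we obtain for all $z$
$$z^\top G^*z+z^\top\mathcal E(S^\dagger)z=x^\top S^\dagger x+(u-K^\dagger x)^\top F^\dagger_{uu}(u-K^\dagger x). \tag{16}$$

Take any $\pi\in U_{\rm ad}$. Put $s_k=\mathrm E(x_k^\top S^\dagger x_k)$, and let $f_k\ge0$ be the expectation of the last term of (16) at $z_k$. By (2),
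$$g_k=\operatorname{tr}(S^\dagger W)+f_k+s_k-s_{k+1}. \tag{17}$$
For every fixed $q$, Lemma 3 implies
$$\sum_{k<T}r_k\ge\Big(\sum_{j\le q}\gamma^j\Big)\Big(\sum_{k<T}g_k-\sum_{k<q}g_k\Big).$$
Divide by $T$, let $T\to\infty$, and then let $q\to\infty$. Since $s_k$ is bounded, (17) gives
$$(1-\gamma)J(\pi)\ge\operatorname{tr}(S^\dagger W)+\limsup_{T\to\infty}\frac1T\sum_{k<T}f_k. \tag{18}$$
In the other direction, (10) and $G^*\le G^{(i)}$ give
$$(1-\gamma)J(K^{(i)})\le\operatorname{tr}\big(G^{(i)}[K^{(i)}]\Sigma_{K^{(i)}}\big)=\operatorname{tr}(S^{(i)}W)\to\operatorname{tr}(S^\dagger W).$$
This proves (14). Letting $k\to\infty$ in (17) under a gain $K$ proves (15). ∎

**Lemma 8.** The following statements are equivalent:

1. $\gamma$ is not critical;
2. $K^\dagger$ is admissible;
3. some admissible policy attains $J^\dagger$.

If they fail, then $\rho(K^\dagger)=1$.

*Proof.* By continuity, $\rho(K^\dagger)\le1$. Suppose equality holds, and take a nonzero $X\ge0$ with $\mathcal N_{K^\dagger}(X)=X$. Pair the equation $S^\dagger=G^*[K^\dagger]+\mathcal M_{K^\dagger}(S^\dagger)$ with $X$. This gives $\operatorname{tr}(G^*[K^\dagger]X)=0$. By (7) and (c), $\mathcal N_{L^*}(X)=X$, so $\gamma$ is critical.

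Conversely, suppose $\mathcal N_{L^*}(X)=X$ with $X\ge0$ nonzero. Setting $u=L^*x$ in (16) gives
$$\mathcal M_{L^*}(S^\dagger)-S^\dagger=(L^*-K^\dagger)^\top F^\dagger_{uu}(L^*-K^\dagger).$$
Pair this with $X$ and apply (c). Then $\mathcal N_{K^\dagger}(X)=X$, so $\rho(K^\dagger)=1$. Thus 1) and 2) are equivalent.

By (15), 2) implies 3). Now let $\pi\in U_{\rm ad}$ attain $J^\dagger$. By (18), the averages of $f_k$ tend to zero, and hence so do those of $\sqrt{f_k}$. Write $X_k=\mathrm E(x_kx_k^\top)$. This sequence is bounded and $F^\dagger_{uu}\ge R$, so the Cauchy–Schwarz inequality gives
$$X_{k+1}=\mathcal N_{K^\dagger}(X_k)+W+O(\sqrt{f_k}+f_k).$$
Averaging over $k$ shows that $X=\lim X_k$ satisfies $X-\mathcal N_{K^\dagger}(X)=W>0$. By (b), $K^\dagger$ is admissible. ∎

One iteration of Algorithm 1 defines a map $\xi\mapsto\Phi(\xi;\mathcal E)$ on the open set
$$\mathcal D=\{\xi=(L,K):\ \gamma\rho(L)<1,\ \rho(K)<1\}.$$

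**Lemma 9.** If $\gamma$ is not critical, then $\xi^\dagger=(L^*,K^\dagger)$ lies in $\mathcal D$, and
$$\|\Phi(\xi;\mathcal E)-\xi^\dagger\|=O(\|\xi-\xi^\dagger\|^2)\quad\text{as }\xi\to\xi^\dagger .$$

*Proof.* Membership follows from Lemmas 2 and 8. By Lemma 6, both $L^+-L^*$ and $G_L-G^*$ are $O(\|L-L^*\|^2)$. Let $F$ be the kernel of $(K,G_L,1)$ and put $S=F[K]$. By (16),
$$(I-\mathcal M_K)(S-S^\dagger)=(G_L-G^*)[K]+(K-K^\dagger)^\top F^\dagger_{uu}(K-K^\dagger).$$
The inverse of $I-\mathcal M_K$ is bounded near $K^\dagger$. Hence
$$F-F^\dagger=G_L-G^*+\mathcal E(S-S^\dagger)=O(\|\xi-\xi^\dagger\|^2).$$
The improved gain depends smoothly on $F$, which completes the proof. ∎

## IV. Model-free RL for an arbitrary discount factor

The model enters Algorithm 1 only through the two instances of (3). This section replaces (3) by an equation in the data.

Let the plant be driven by $u_k=K_bx_k+e_k$. Here $K_b$ is an admissible gain, and $e_k\sim N(0,I)$ is independent probing noise. Define
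$$\psi_k=\frac1{1+\|z_k\|^2}\begin{bmatrix}\operatorname{vech}(z_kz_k^\top)\\1\end{bmatrix},$$
so that $\|\psi_k\|\le1$. For a triple $(K,G,\beta)$, a symmetric matrix $F$ and a scalar $h$, define the normalized Bellman residual
$$\varepsilon_k(F,h)=\frac{z_k^\top(F-G)z_k+h-\beta\,x_{k+1}^\top F[K]x_{k+1}}{1+\|z_k\|^2}.$$
For any fixed $k\ge1$, the evaluation equation is the square linear system
$$\mathrm E\big(\psi_k\,\varepsilon_k(F,h)\big)=0. \tag{19}$$

**Algorithm 2: Online model-free stabilizing RL**

*Input:* $L^{(0)}$, $Q$, $R$ and $\gamma$. Set $K^{(0)}=L^{(0)}$. For $i=0,1,\dots$, use data generated with $K_b=K^{(i)}$:

1. Solve (19) for $(L^{(i)},G_0,\gamma)$, and call the resulting matrix $H^{(i)}$.
2. Set $L^{(i+1)}=-(H^{(i)}_{uu})^{-1}H^{(i)}_{ux}$, and form $G^{(i)}$ from $H^{(i)}$ by (11).
3. Solve (19) for $(K^{(i)},G^{(i)},1)$, and call the resulting matrix $F^{(i)}$.
4. Set $K^{(i+1)}=-(F^{(i)}_{uu})^{-1}F^{(i)}_{ux}$.

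*Output:* the gains $K^{(i)}$.

*Remark 1.* The gains $L^{(i)}$ with $i\ge1$ are evaluated but never applied. The unknown $h$ absorbs the contribution of the additive noise, so $W$ is not an input.

**Lemma 10.** Algorithms 1 and 2 generate the same sequences.

*Proof.* By (2), the left side of (19) equals
$$\mathrm E(\psi_k\psi_k^\top)\begin{bmatrix}\operatorname{vecs}\big(F-G-\beta\mathcal E(F[K])\big)\\ h-\beta\operatorname{tr}(F[K]W)\end{bmatrix}.$$
For $k\ge1$ the vector $z_k$ has a density, and a nonzero polynomial vanishes only on a null set. Hence $\mathrm E(\psi_k\psi_k^\top)>0$. Thus (19) is equivalent to (3) together with $h=\beta\operatorname{tr}(F[K]W)$. The claim follows by induction on $i$. ∎

**Theorem 1.** Under Assumption 1, Algorithm 2 has the following properties for every $\gamma\in[0,1)$.

1. Every gain $K^{(i)}$ is admissible.
2. $H^{(i)}\to H^*$, $L^{(i)}\to L^*$, $K^{(i)}\to K^\dagger$, and
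$$\lim_{i\to\infty}J(K^{(i)})=\inf_{\pi\in U_{\rm ad}}J(\pi).$$
3. Suppose $\gamma$ is not critical, which excludes only finitely many values. Then $K^\dagger$ is admissible, minimizes $J$ over $U_{\rm ad}$, and is the only gain that does so. The pairs $(L^{(i)},K^{(i)})$ converge quadratically. If also $X_0\le\Sigma_{K^\dagger}$, in particular if $X_0\le W$, then $K^\dagger$ minimizes the worst loss $\sup_kr_k$ over $U_{\rm ad}$.
4. If $\gamma$ is critical, then $\rho(K^\dagger)=1$ and no admissible policy minimizes $J$.
5. If $L^*$ is admissible, then $\gamma$ is not critical and $K^\dagger=L^*$. The limit then has zero loss at every time.

*Proof.* By Lemma 10 it suffices to consider Algorithm 1. Parts 1) and 2) are Lemmas 2 and 7, and part 4) follows from Lemma 8. Part 3), except for its last assertion, follows from Lemmas 5, 8 and 9 and from (15), since $\Sigma_K\ge W>0$.

If $X_0\le\Sigma_{K^\dagger}$, induction gives $\mathrm E(x_kx_k^\top)\le\Sigma_{K^\dagger}$ under $K^\dagger$. By Lemma 3 and (10), $r_k\le J^\dagger$ for every $k$. Any admissible policy has $\sup_kr_k\ge J(\pi)\ge J^\dagger$. This completes part 3).

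If $L^*$ is admissible, then $\rho(L^*)<1$ excludes criticality, and $J(L^*)=0$. By (14), $S^\dagger=0$. Hence $F^\dagger=G^*$ and $K^\dagger=L^*$. ∎

*Remark 2.* Parts 2) and 5) recover [3, Theorem 1] under Assumption 1. In [3], the discount factor must be large enough to make all the $L^{(i)}$ admissible. Part 5) needs only the admissibility of $L^*$, and parts 1) and 2) need no such condition.

*Remark 3.* When $L^*$ is not admissible, optimality refers to $J$ and, under the stated condition, to $\sup_kr_k$. It is not claimed that $K^\dagger$ minimizes $V_0$ among constant admissible gains. Section VI shows that pursuing that objective can drive $J$ to infinity.

## V. Implementation of the model-free RL algorithm

The expectation in (19) is now replaced by an average along one trajectory. The same data serve all iterations. The stationary state is not required to have any moment beyond the second.

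**Algorithm 3: Single-trajectory implementation**

1. Apply $u_k=L^{(0)}x_k+e_k$ for $k=0,\dots,N$, and record the states and inputs.
2. Run Algorithm 2 on these data, with (19) replaced by
$$\sum_{k=1}^N\psi_k\,\varepsilon_k(F,h)=0. \tag{20}$$

*Output:* the resulting gains $\hat K^{(i)}$.

Put $\Gamma=N^{-1}\sum_{k=1}^N\psi_k\psi_k^\top$ and $Y_k=x_{k+1}x_{k+1}^\top/(1+\|z_k\|^2)$. When $\Gamma>0$, define linear maps $\hat{\mathcal E}$ and $\hat h$ by
$$\begin{bmatrix}\operatorname{vecs}\hat{\mathcal E}(P)\\ \hat h(P)\end{bmatrix}=\Gamma^{-1}\frac1N\sum_{k=1}^N\psi_k\operatorname{tr}(PY_k). \tag{21}$$
Then (20) reads $F=G+\beta\hat{\mathcal E}(F[K])$ and $h=\beta\hat h(F[K])$. So Algorithm 3 iterates the map $\Phi(\cdot\,;\hat{\mathcal E})$.

The constants below are positive. They may depend on the plant, $X_0$, $W$, $Q$, $R$, $\gamma$ and $L^{(0)}$, but not on $N$ or on the failure probability $\alpha\in(0,1)$.

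**Lemma 11.** There is a constant $c$ such that, for $N\ge c\log(2/\alpha)$, with probability at least $1-\alpha$,
$$\Gamma>0\quad\text{and}\quad\|\hat{\mathcal E}-\mathcal E\|^2\le c\log(2/\alpha)/N.$$

*Proof.* We use the martingale Bernstein inequality [20, Theorem 2.19] in the following form. Suppose martingale differences have conditional moment generating functions at most $e^{\lambda^2v^2/2}$ for $|\lambda|<1/b$. Then their average over $N$ terms exceeds $t\le v^2/b$ in absolute value with probability at most $2e^{-Nt^2/(2v^2)}$.

*Visits to a ball.* Let $\Lambda\ge I$ be the kernel of $(L^{(0)},I,1)$, and put $U_k=1+z_k^\top\Lambda z_k$. By (2),
$$\mathrm E(U_{k+1}\mid\mathcal F_k)=U_k-\|z_k\|^2+\operatorname{tr}(\Lambda[L^{(0)}]W)+\operatorname{tr}\Lambda_{uu}.$$
Hence there are $a>0$ and $0<q_1<1<q_2$ such that the right side is at most $q_1U_k$ when $\|z_k\|>a$, and is always at most $q_2U_k$.

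Let $n_N$ count the times $0\le k<N$ with $\|z_k\|\le a$. Then $U_Nq_1^{-(N-n_N)}q_2^{-n_N}$ is a supermartingale. Since $U_N\ge1$, Markov's inequality gives
$$\Pr(n_N\le c_1N)\le\mathrm E(U_0)\,q_1^N(q_2/q_1)^{c_1N}.$$
For small enough $c_1$, this is exponentially small in $N$.

*The Gram matrix.* Given $\mathcal F_{k-1}$ with $\|z_{k-1}\|\le a$, the vector $z_k$ is Gaussian. Its mean is uniformly bounded, and its covariance is uniformly bounded above and below. Its density is therefore bounded below on the unit ball. The components of $\psi_k$ are linearly independent functions of $z_k$ on that ball, so $\mathrm E(\psi_k\psi_k^\top\mid\mathcal F_{k-1})\ge c_2I$. Summing gives
$$\sum_{k=1}^N\mathrm E(\psi_k\psi_k^\top\mid\mathcal F_{k-1})\ge c_2n_NI.$$
Apply the martingale inequality to the bounded entries of $\psi_k\psi_k^\top-\mathrm E(\psi_k\psi_k^\top\mid\mathcal F_{k-1})$. It follows that $\Gamma\ge\frac12c_1c_2I$ outside an event of exponentially small probability.

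*The estimation error.* By (2), the difference between (21) and $[\operatorname{vecs}\mathcal E(P)^\top\ \operatorname{tr}(PW)]^\top$ is
$$\Gamma^{-1}\frac1N\sum_{k=1}^N\psi_k\operatorname{tr}\big(P\,(Y_k-\mathrm E(Y_k\mid\mathcal F_k))\big).$$
Each product of an entry of $\psi_k$ with an entry of $Y_k-\mathrm E(Y_k\mid\mathcal F_k)$ is a martingale difference. By (1), its absolute value is at most $c_3(1+d_k^2+\|w_k\|^2)$. This bound is sub-exponential and independent of $\mathcal F_k$, so the martingale inequality applies with fixed $v$ and $b$. Take $t$ to be a suitable multiple of $(\log(2/\alpha)/N)^{1/2}$. A union bound over the entries completes the proof. ∎

**Theorem 2.** Let Assumption 1 hold, and let $\gamma\in[0,1)$ be noncritical. There are constants $c$ and $i_0$ such that, for $N\ge\max\{2,c\log(2/\alpha)\}$, the following holds with probability at least $1-\alpha$. Every iteration of Algorithm 3 is well defined, every $\hat K^{(i)}$ is admissible, and
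$$\|\hat K^{(i)}-K^\dagger\|^2+J(\hat K^{(i)})-J^\dagger\le\frac{c\log(2/\alpha)}N$$
for all $i\ge i_0+\log_2\log_2N$.

*Proof.* Put $\eta=\|\hat{\mathcal E}-\mathcal E\|$. The map $\Phi$ is rational in $\xi$ and in its operator argument. By Lemmas 1 and 6, all the inverses that it involves exist at the points of $\mathcal D\times\{\mathcal E\}$. It is therefore smooth near those points.

By Lemma 9, there are constants $c_4,c_5$ and a closed ball $\mathcal B\subset\mathcal D$, with center $\xi^\dagger$ and radius $s\le1/(4c_4)$, such that
$$\|\Phi(\xi;\hat{\mathcal E})-\xi^\dagger\|\le c_4\|\xi-\xi^\dagger\|^2+c_5\eta \tag{22}$$
for $\xi\in\mathcal B$ and small $\eta$.

Choose $i_0$ so that the exact iterate $\xi^{(i_0)}$ is within $s/2$ of $\xi^\dagger$. By continuity of finitely many iterations, there is $\eta_0\le s/(2c_5)$ with the following property. If $\eta\le\eta_0$, then (22) holds, the perturbed iterates $\hat\xi^{(0)},\dots,\hat\xi^{(i_0)}$ are defined and lie in $\mathcal D$, and $\hat\xi^{(i_0)}\in\mathcal B$.

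The right side of (22) is at most $\max\{2c_4\|\xi-\xi^\dagger\|^2,\,2c_5\eta\}\le s$. So all later iterates remain in $\mathcal B$, and induction gives
$$\|\hat\xi^{(i_0+j)}-\xi^\dagger\|\le\max\big\{2^{-2^j}/(2c_4),\ 2c_5\eta\big\}.$$
For $j\ge\log_2\log_2N$, the first term is $O(1/N)$. The matrix $\Sigma_K$ is bounded on $\mathcal B$, so (15) gives $J(K)-J^\dagger=O(\|K-K^\dagger\|^2)$ there. Lemma 11, with $c$ enlarged so that $\eta\le\eta_0$, completes the proof. ∎

## VI. Numerical example

Take the scalar plant
$$x_{k+1}=x_k+u_k+0.8\,x_kd_k+w_k,$$
with $X_0=W=1$, $Q=61$, $R=300$ and $\gamma=1/2$. Here $\rho(K)=(1+K)^2+0.64$, so the admissible gains form the interval $(-1.6,-0.4)$.

Equation (6) gives $P^*=200$ and $L^*=-0.25$. Since $\rho(L^*)=1.2025$, the discounted optimal gain is not admissible. By (10),
$$J(K)=\frac{800\,(K+0.25)^2}{0.36-(1+K)^2}.$$
The minimizer is $K^\dagger=-0.52$, with $S^\dagger=225$ and $J^\dagger=450$. The table lists the iterates of Algorithm 1, and hence of Algorithm 2, from $L^{(0)}=-1$.

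| $i$ | $L^{(i)}$ | $\rho(L^{(i)})$ | $K^{(i)}$ | $\rho(K^{(i)})$ | $J(K^{(i)})$ |
|---|---|---|---|---|---|
| 0 | −1.000 | 0.64 | −1.000 | 0.64 | 1250 |
| 1 | −0.469 | 0.92 | −0.834 | 0.67 | 820 |
| 2 | −0.282 | 1.16 | −0.696 | 0.73 | 595 |
| 3 | −0.251 | 1.20 | −0.574 | 0.82 | 471 |
| 4 | −0.250 | 1.20 | −0.528 | 0.86 | 451 |
| 5 | −0.250 | 1.20 | −0.520 | 0.87 | 450 |

The gains $L^{(i)}$, which are those of [3], lose admissibility at the second iteration. Ignoring the discount gives a gain of about $-0.719$, with loss about $627$. Minimizing $V_0$ over admissible gains drives $K$ to the boundary point $-0.4$, where $J(K)$ diverges. Since $X_0=W$, Theorem 1 shows that $K^\dagger$ keeps every $r_k$ at or below $450$, and that no admissible policy achieves a smaller uniform bound.

*Remark 4.* The rate $1/N$ of Theorem 2 cannot hold uniformly near a critical problem. The only critical discount factor of this plant is $\gamma=200/309$. There $L^*=-0.4$, $J^\dagger=0$ and
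$$J(K)=\frac{500\,|K+0.4|}{(1-\gamma)(K+1.6)}.$$
Compare it with the plant having $C^2=0.64+t$, where $t=1/(4\sqrt N)$. Admissibility for the second plant requires $K<-0.4-t/1.2$.

Under any common input policy, each transition contributes at most $(t/0.64)^2/4\le t^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the laws of $N$ transitions differ by less than $1/4$ in total variation. Suppose a method returns an admissible gain for the second plant with probability at least $3/4$. On the first plant, with probability at least $1/2$, its gain is then inadmissible or has loss at least $80/\sqrt N$.

## VII. Conclusions

For positive definite weights and additive noise covariance, and a given admissible gain, the model-free PI of [3] has been extended to every discount factor in $[0,1)$. One additional Q-function evaluation per iteration keeps all applied gains admissible and drives their long-run loss to the infimum over all admissible policies. The infimum is attained exactly at the noncritical discount factors, which are all but finitely many. At those discount factors the convergence is quadratic, and one trajectory of length $N$ gives excess loss $O(1/N)$ with high probability. Explicit constants in this bound, and matching upper bounds at critical discount factors, are not obtained here.
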